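# A Short Proof of the Regret Bound for E2D with Tempered Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Decision-Estimation Coefficient (DEC) measures how hard it is to solve a reinforcement learning (RL) problem with low regret. Chen, Mei and Bai (2022) proved that one algorithm, E2D-TA, has regret at most $T\,\overline{\mathrm{dec}}_\gamma(\mathcal M)+10\gamma\log(|\mathcal M|/\delta)$ with probability $1-\delta$ on every finite model class $\mathcal M$. This paper gives a short, elementary proof. First, a variance computation and one application of AM–GM show that the reciprocal weight of the true model shrinks in expectation during an episode. Next, an induction on the number of episodes gives the tail bound directly. No concentration inequality is invoked. The resulting theorem is slightly stronger: the constant is 9, the bound holds for all $T$ at once, and the reward entries need only be uncorrelated. As applications, we recover the PAC and reward-free guarantees, and treat infinite classes and arbitrarily dependent rewards.

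## 1 Introduction

Much of RL theory asks which structural conditions allow an agent to learn from few episodes. Foster et al. (2021) addressed this question with the DEC and the Estimation-to-Decisions (E2D) principle, which reduces regret minimization to online model estimation. Chen, Mei and Bai (2022), henceforth CMB, combined E2D with a general estimator called Tempered Aggregation. Their main theorem (CMB, Theorem 2) bounds the regret of this algorithm in terms of the DEC and $\log|\mathcal M|$.

Almost all the work in that proof concerns the estimator. It applies a martingale concentration inequality to a sequence of log-normalizers, and sums these by telescoping a closed form for the weights. It controls their exponential moments through a convexity split, a lemma on sub-Gaussian vectors, and a separate linearization.

We show that much less is needed. The paper contains the following results.

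- We prove the regret bound for the same algorithm and learning rates, using a one-episode inequality and a short induction (Section 3). The only tools are weighted AM–GM and the Taylor series of $e^y$.
- We carry the argument over to PAC learning, reward-free learning, infinite model classes, and dependent rewards (Section 4).

**Related work.** Appendix A discusses the earlier proofs and identifies the ideas we borrow.

## 2 Preliminaries

**Decision Making with Structured Observations.** A model $M$ assigns to each policy $\pi\in\Pi$ a distribution of observations $o\in\mathcal O$. We write $\mathbb P^{M,\pi}$ for this distribution and for its density with respect to a measure not depending on $M$. The model also specifies mean rewards $\mathbf R^M(o)\in[0,1]^H$, normalized as in CMB so that $\sum_h R^M_h(o)\le1$.

The learner knows a class $\mathcal M$ containing the true model $M^\star$. The class is finite unless stated otherwise. Playing $\pi$ produces $o\sim\mathbb P^{M^\star,\pi}$ and then a reward vector $\mathbf r\in[0,1]^H$ with conditional mean $\mathbf R^{M^\star}(o)$. We assume that the entries of $\mathbf r$ are conditionally *uncorrelated*. This includes the setting of CMB, where they are conditionally independent.

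**Learning goal.** Let $f^M(\pi)=\mathbb E_{o\sim\mathbb P^{M,\pi}}\sum_hR^M_h(o)$, with maximizer $\pi_M$. The suboptimality of $p\in\Delta(\Pi)$ is $g^M(p)=f^M(\pi_M)-\mathbb E_{\pi\sim p}f^M(\pi)$. A learner who plays $\pi^t\sim p^t$ in episode $t$ has regret

$$\mathbf{Reg}_T=\sum_{t=1}^Tg^{M^\star}(p^t).$$

### 2.1 DEC with randomized reference models

Let $D_{\rm H}^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$, and put

$$D^2_{\rm RL}(M(\pi),\overline M(\pi))=D^2_{\rm H}(\mathbb P^{M,\pi},\mathbb P^{\overline M,\pi})+\mathbb E_{o\sim\mathbb P^{M,\pi}}\|\mathbf R^M(o)-\mathbf R^{\overline M}(o)\|_2^2,$$

$$\mathrm{err}^M(p,\mu)=\mathbb E_{\pi\sim p}\,\mathbb E_{\overline M\sim\mu}\,D^2_{\rm RL}(M(\pi),\overline M(\pi)).$$

**Definition 1** (DEC; Foster et al., 2021; CMB). For $\gamma>0$,

$$\overline{\mathrm{dec}}_\gamma(\mathcal M)=\sup_{\mu\in\Delta(\mathcal M)}\ \inf_{p\in\Delta(\Pi)}\ \sup_{M\in\mathcal M}\ \big\{g^M(p)-\gamma\,\mathrm{err}^M(p,\mu)\big\}.$$

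## 3 E2D with Tempered Aggregation

**Algorithm description.** E2D-TA starts from $\mu^1=\mathrm{Unif}(\mathcal M)$ and repeats three steps.

1. Choose $p^t\in\Delta(\Pi)$ minimizing $\sup_{M\in\mathcal M}\{g^M(p)-\gamma\,\mathrm{err}^M(p,\mu^t)\}$ over $p$.
2. Play $\pi^t\sim p^t$ and observe $(o^t,\mathbf r^t)$.
3. Update the weights by Tempered Aggregation:

$$\mu^{t+1}(M)\ \propto\ \mu^t(M)\,\mathbb P^{M,\pi^t}(o^t)^{\eta_{\rm p}}\exp\big(-\eta_{\rm r}\|\mathbf r^t-\mathbf R^M(o^t)\|_2^2\big).\tag{1}$$

As in CMB, the algorithm presupposes a measurable choice of minimizer. We take $\eta_{\rm p}=\eta_{\rm r}=1/3$ unless stated otherwise.

**Theorem 2** (Regret of E2D-TA). *For every $\gamma>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathbf{Reg}_T\le T\,\overline{\mathrm{dec}}_\gamma(\mathcal M)+9\gamma\log(|\mathcal M|/\delta)\qquad\text{for all }T\ge1.$$

This contains Theorem 2 of CMB, which has the constant 10 and a fixed $T$.

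**Proof overview.** The full proof is in Appendix C. It follows a single number, the reciprocal weight of the true model. An episode with large estimation error reduces this number in expectation.

**Lemma 3** (One episode). *Fix $p\in\Delta(\Pi)$ and $\mu\in\Delta(\mathcal M)$ with $\mu(M^\star)>0$. Let $\mu^+$ be the update (1) of $\mu$ after playing $\pi\sim p$. Then $\mu^+(M^\star)>0$ almost surely, and*

$$\mathbb E\left[\frac{\mu(M^\star)}{\mu^+(M^\star)}\right]\le1-\frac19\,\mathrm{err}^{M^\star}(p,\mu).$$

We then state the estimation guarantee for *every* prior and *every* real threshold. In this form it can be proved by induction, because the first episode leaves a problem of the same kind with a new prior and a lower threshold.

**Lemma 4** (Tail bound from any prior). *Let $\mu^1(M^\star)>0$, let each $p^t$ be any measurable function of the first $t-1$ episodes, and let $\mu^t$ follow (1). Write $\varepsilon_t=\mathrm{err}^{M^\star}(p^t,\mu^t)$. For all $T\ge0$ and $z\in\mathbb R$,*

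$$\Pr\left(\sum_{t=1}^T\varepsilon_t>9z\right)\le\frac{e^{-z}}{\mu^1(M^\star)}.$$

Theorem 2 follows because the regret of episode $t$ is at most $\overline{\mathrm{dec}}_\gamma(\mathcal M)+\gamma\varepsilon_t$.

**Comparison with the earlier proof.** That last step is unchanged. The others are replaced as follows, with the middle column in the numbering of CMB.

| Task | CMB | This paper |
|---|---|---|
| Reward noise | Hoeffding's lemma, independence, and a sub-Gaussian vector bound (Lemma D.3) | One variance |
| Extracting $D^2_{\rm RL}$ | Convexity split (12), then linearization (14) with auxiliary constants | One AM–GM |
| Passing to $T$ episodes | Martingale inequality (Lemma B.2), closed form of the weights, and telescoping (16)–(17) | Induction on $T$ |

The order of operations explains the first two rows. CMB separate the observation from the reward before averaging the reward noise. This triples the exponent, so the noise has to be controlled sharply. We average the noise first, while the exponent is still small, and a crude second-order bound is enough. Separation and linearization can then be done together.

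## 4 PAC learning, reward-free learning, and other extensions

The results of this section are not needed for Theorem 2. They are proved in Appendix D.

### 4.1 PAC learning and reward-free learning

CMB define two further coefficients. In the second, $\mathcal M=\mathcal P\times\mathcal R$ is a product of a finite class of observation laws and an arbitrary class of mean rewards, and $\mathrm{err}_{\rm H}$ is $\mathrm{err}$ without its reward term:

$$\overline{\mathrm{edec}}_\gamma(\mathcal M)=\sup_{\mu\in\Delta(\mathcal M)}\inf_{p,q\in\Delta(\Pi)}\sup_{M\in\mathcal M}\big\{g^M(q)-\gamma\,\mathrm{err}^M(p,\mu)\big\},$$

$$\overline{\mathrm{rfdec}}_\gamma(\mathcal M)=\sup_{\mu\in\Delta(\mathcal P)}\inf_{p\in\Delta(\Pi)}\sup_{R\in\mathcal R}\inf_{q\in\Delta(\Pi)}\sup_{\mathsf P\in\mathcal P}\big\{g^{\mathsf P,R}(q)-\gamma\,\mathrm{err}_{\rm H}^{\mathsf P}(p,\mu)\big\}.$$

Their algorithms Explorative E2D and Reward-Free E2D take the minimizers $p^t$ and $q^t$ (respectively $q^t(R)$) at $\mu=\mu^t$. They explore with $p^t$ and output $\widehat q=\frac1T\sum_tq^t$. Both apply (1) to a uniform prior. The reward-free algorithm does so on $\mathcal P$, with $\eta_{\rm r}=0$.

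**Corollary 5** (cf. CMB, Theorems 5 and 9). *With probability at least $1-\delta$, the two algorithms satisfy, respectively,*

$$g^{M^\star}(\widehat q)\le\overline{\mathrm{edec}}_\gamma(\mathcal M)+\frac{9\gamma\log(|\mathcal M|/\delta)}T,$$

$$\sup_{R\in\mathcal R}g^{\mathsf P^\star,R}(\widehat q(R))\le\overline{\mathrm{rfdec}}_\gamma(\mathcal M)+\frac{3\gamma\log(|\mathcal P|/\delta)}T.$$

### 4.2 Infinite classes and dependent rewards

An *optimistic $\rho$-cover* (CMB, Definition D.5) consists of a finite set $\mathcal M_0\subset\mathcal M$ and functions $\widetilde{\mathbb P}^{M,\pi}\ge0$ with $\|\widetilde{\mathbb P}^{M,\pi}-\mathbb P^{M,\pi}\|_1\le\rho^2$ for all $M\in\mathcal M_0$ and all $\pi$. Each $M\in\mathcal M$ must be covered by some $M_0\in\mathcal M_0$, meaning that for all $\pi$ and $o$,

$$\widetilde{\mathbb P}^{M_0,\pi}(o)\ge\mathbb P^{M,\pi}(o),\qquad\|\mathbf R^{M_0}(o)-\mathbf R^M(o)\|_1\le\rho.$$

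**Proposition 6** (Infinite classes). *Run E2D-TA with $\mu^1=\mathrm{Unif}(\mathcal M_0)$ and with $\widetilde{\mathbb P}$ in place of $\mathbb P$ in (1). For each $T$, with probability at least $1-\delta$,*

$$\mathbf{Reg}_T\le T\,\overline{\mathrm{dec}}_\gamma(\mathcal M)+9\gamma\log(|\mathcal M_0|/\delta)+12\gamma T\rho.$$

The corresponding argument in CMB (Theorem D.8) needs a second Chernoff bound and a union bound. Here only the one-episode inequality changes.

Because the reward noise enters through a variance, the assumption of uncorrelated entries can also be dropped, with no dependence on $H$.

**Proposition 7** (Dependent rewards). *With $\eta_{\rm p}=1/3$ and $\eta_{\rm r}=1/8$, Theorem 2 holds for arbitrarily dependent reward entries, with 20 in place of 9.*

## 5 Conclusion

The regret bound for E2D-TA follows from a one-episode inequality for $1/\mu(M^\star)$ and an induction. The argument uses the boundedness of rewards assumed in the main theorem of CMB. We have not reproved their auxiliary estimation bound for unbounded sub-Gaussian noise and general learning rates (Theorem D.1), and we have not optimized constants.

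## A Related work

**Analyses of Tempered Aggregation.** The closest work is CMB, whose estimator builds on Agarwal and Zhang (2022). Wagenmaker and Foster (2023, Proposition B.1) analyze a likelihood-only variant, also by summing log-normalizers. That variant has no squared reward loss. We keep three ingredients of the existing proof:

- The reduction from regret to estimation, which is due to Foster et al. (2021).
- The one-step moment. The ratio in Lemma 3 equals $\exp(-\Delta^t)$ in the notation of CMB.
- The use of convexity to reach the Hellinger affinity. The link between tempering and Hellinger distance goes back at least to Walker and Hjort (2001) and Zhang (2006).

**Prior-posterior ratios.** For exact Bayesian updates, the ratio of prior to posterior at the truth is a martingale (Waudby-Smith and Ramdas, 2020, Proposition 2.1). Lemma 3 quantifies the downward drift that tempering adds. Kirschner et al. (2025, Appendix E.1) build confidence sets from related tempered likelihood ratios.

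**Tail bounds by induction.** Conditioning on the first step while leaving the threshold free is a classical device. It appears in the inductive proof of Lundberg's ruin inequality (see Dickson, 2005) and in Karp (1994). It is the elementary counterpart of a supermartingale argument, here for the process $\exp(\sum_{s\le t}\varepsilon_s/9)/\mu^{t+1}(M^\star)$. Our contribution is the second-moment proof of Lemma 3 and its combination with this device.

## B Technical tools

We use two elementary facts. The first is weighted AM–GM: $\prod_ia_i^{w_i}\le\sum_iw_ia_i$ for $a_i,w_i\ge0$ with $\sum_iw_i=1$.

The second is that $1+y\le e^y$ for all $y$, while

$$e^y\le1+y+y^2\qquad\text{for }|y|\le3/2.\tag{2}$$

Indeed, $k!\ge2\cdot3^{k-2}$ gives $\sum_{k\ge2}|y|^k/k!\le\frac{y^2}2\sum_{j\ge0}2^{-j}=y^2$.

## C Proofs for Section 3

### C.1 Proof of Lemma 3

Almost surely $\mathbb P^{M^\star,\pi}(o)>0$, and so $\mu^+(M^\star)>0$. For each model $M$, put

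$$x=\sqrt{\frac{\mathbb P^{M,\pi}(o)}{\mathbb P^{M^\star,\pi}(o)}},\qquad v=\mathbf R^M(o)-\mathbf R^{M^\star}(o),\qquad u=\|v\|_2^2,\qquad y=\tfrac23\big\langle\mathbf r-\mathbf R^{M^\star}(o),\,v\big\rangle.$$

Expanding the square in (1) gives

$$\frac{\mu(M^\star)}{\mu^+(M^\star)}=\mathbb E_{M\sim\mu}\big[x^{2/3}e^{y-u/3}\big].\tag{3}$$

Fix $M$, $\pi$ and $o$. Since $\|v\|_\infty\le1$ and $\|v\|_1\le2$, we have $u\le2$ and $|y|\le4/3$. The entries of $\mathbf r$ are uncorrelated with variances at most $1/4$, so $\mathbb E_{\mathbf r}\,y=0$ and $\mathbb E_{\mathbf r}\,y^2\le u/9$. By (2) and $e^{4/3}>3$,

$$\mathbb E_{\mathbf r}\,e^{y-u/3}\le(1+u/9)\,e^{-u/3}\le e^{-2u/9}\le3^{-u/6}.\tag{4}$$

Apply AM–GM to the numbers $x,\ \frac13,\ 1$ with weights $\frac23,\ \frac u6,\ \frac{2-u}6$:

$$x^{2/3}\,3^{-u/6}\le\frac{2x+1}3-\frac u9.\tag{5}$$

Finally, $\mathbb E_o\,x=\int\sqrt{\mathbb P^{M^\star,\pi}\,\mathbb P^{M,\pi}}=1-\frac12D^2_{\rm H}(\mathbb P^{M^\star,\pi},\mathbb P^{M,\pi})$. Hence

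$$\mathbb E_{o,\mathbf r}\big[x^{2/3}e^{y-u/3}\big]\le1-\tfrac13D^2_{\rm H}(\mathbb P^{M^\star,\pi},\mathbb P^{M,\pi})-\tfrac19\mathbb E_o\,u\le1-\tfrac19D^2_{\rm RL}(M^\star(\pi),M(\pi)).\tag{6}$$

Average over $\pi\sim p$ and $M\sim\mu$, and use (3). ∎

### C.2 Proof of Lemma 4

We induct on $T$, for all priors, policy rules and thresholds simultaneously. For $T=0$, the event is empty if $z\ge0$, and the bound exceeds 1 if $z<0$.

Let $T\ge1$. The number $\varepsilon_1$ is deterministic. Given the first episode, the remaining $T-1$ episodes form a process of the same kind with prior $\mu^2$. Apply the induction hypothesis at threshold $z-\varepsilon_1/9$, and then Lemma 3:

$$\Pr\left(\sum_{t=1}^T\varepsilon_t>9z\right)\le\mathbb E\left[\frac{e^{-z+\varepsilon_1/9}}{\mu^2(M^\star)}\right]\le\frac{e^{-z}}{\mu^1(M^\star)}\,e^{\varepsilon_1/9}\Big(1-\frac{\varepsilon_1}9\Big)\le\frac{e^{-z}}{\mu^1(M^\star)}.\qquad∎$$

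### C.3 Proof of Theorem 2

Since $M^\star\in\mathcal M$, the choice of $p^t$ gives

$$g^{M^\star}(p^t)\le\overline{\mathrm{dec}}_\gamma(\mathcal M)+\gamma\varepsilon_t.\tag{7}$$

By Lemma 4, each event $\{\sum_{t\le T}\varepsilon_t>9\log(|\mathcal M|/\delta)\}$ has probability at most $\delta$. These events increase with $T$, so their union also has probability at most $\delta$. Outside the union, sum (7) over $t\le T$. ∎

## D Proofs for Section 4

Suppose that the conclusion of Lemma 3 is replaced, for a fixed model $M_0$ and constants $C>0$ and $\beta\ge0$, by

$$\mathbb E\big[\mu(M_0)/\mu^+(M_0)\big]\le\exp\big(\beta-\mathrm{err}^{M^\star}(p,\mu)/C\big).\tag{8}$$

The induction of Appendix C.2, with new threshold $z+\beta-\varepsilon_1/C$, then gives

$$\Pr\left(\sum_{t=1}^T\varepsilon_t>C(z+T\beta)\right)\le\frac{e^{-z}}{\mu^1(M_0)}.\tag{9}$$

### D.1 Proof of Corollary 5

For PAC learning, the choice of $(p^t,q^t)$ gives $g^{M^\star}(q^t)\le\overline{\mathrm{edec}}_\gamma(\mathcal M)+\gamma\varepsilon_t$. Average over $t$ and apply Lemma 4.

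The reward-free update coincides with (1) for a class whose rewards are all zero. For that class, $\varepsilon_t=\mathrm{err}_{\rm H}^{\mathsf P^\star}(p^t,\mu^t)$ and $u=0$. The first inequality in (6) therefore gives (8) with $C=3$ and $\beta=0$. For every $R$, we have $g^{\mathsf P^\star,R}(q^t(R))\le\overline{\mathrm{rfdec}}_\gamma(\mathcal M)+\gamma\varepsilon_t$. Average over $t$ and apply (9), whose event does not depend on $R$. ∎

### D.2 Proof of Proposition 6

Let $M_0$ cover $M^\star$. Then $\widetilde{\mathbb P}^{M_0,\pi}\ge\mathbb P^{M^\star,\pi}$ and $\|\mathbf r-\mathbf R^{M_0}(o)\|_2^2\le\|\mathbf r-\mathbf R^{M^\star}(o)\|_2^2+2\rho$. In place of (3) we obtain

$$\frac{\mu(M_0)}{\mu^+(M_0)}\le e^{2\rho/3}\,\mathbb E_{M\sim\mu}\big[\widetilde x^{\,2/3}e^{y-u/3}\big],\qquad\widetilde x=\sqrt{\frac{\widetilde{\mathbb P}^{M,\pi}(o)}{\mathbb P^{M^\star,\pi}(o)}}.$$

By subadditivity of the square root and Cauchy–Schwarz,

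$$\mathbb E_o\,\widetilde x\le\mathbb E_o\,x+\int\sqrt{\mathbb P^{M^\star,\pi}\,\big|\widetilde{\mathbb P}^{M,\pi}-\mathbb P^{M,\pi}\big|}\le\mathbb E_o\,x+\rho.$$

Thus (4) and (5) bound the expected ratio by $e^{2\rho/3}\big(1+2\rho/3-\mathrm{err}^{M^\star}(p,\mu)/9\big)$. This gives (8) with $C=9$ and $\beta=4\rho/3$. Combine (9) with (7). ∎

### D.3 Proof of Proposition 7

The exponent in (3) becomes $y-u/8$, where now $y=\frac14\langle\mathbf r-\mathbf R^{M^\star}(o),v\rangle$ and $|y|\le1/2$. Whatever the dependence, Cauchy–Schwarz and $r_h^2\le r_h$ give

$$\mathbb E_{\mathbf r}\,y^2\le\frac u{16}\sum_h\mathrm{Var}(r_h\mid o)\le\frac u{16}\sum_hR^{M^\star}_h(o)\le\frac u{16}.$$

By (2) and $e^{3/8}>10/7$, we get $\mathbb E_{\mathbf r}\,e^{y-u/8}\le e^{-u/16}\le(7/10)^{u/6}$. Replacing $\frac13$ by $\frac7{10}$ among the three numbers in the AM–GM step turns the right side of (5) into $(2x+1)/3-u/20$. Hence (8) holds with $M_0=M^\star$, $C=20$ and $\beta=0$. Conclude from (9) as in Appendix C.3. ∎
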